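# Edge Model Selection Under Unpredictable Availability: A Perspective of Randomized Competitive Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—A device that queries edge models for next-word prediction must balance clicks, energy, and user impatience, which is the total age of information of the models. We compare a randomized online selector with a schedule that knows the whole future. The environment is arbitrary but fixed in advance, and the selector sees only the current admissible sets. For arbitrary admissible sets, the optimal competitive ratio for impatience, in the worst case over the number of models, is exactly $2+\sqrt3$. When any $n$ available models may be selected, it lies between an explicit constant $\rho_\triangle\approx2.795$ and $2+\sqrt3$ for every $n$, and tends to $\rho_\triangle$ as $n\to\infty$. Both constants come from one Wiener–Hopf factorization. We also treat i.i.d. clicks with unknown means. Against schedules with bounded energy bursts, our algorithm competes on any weighted difference of clicks and impatience. The benchmark's impatience is multiplied by a factor arbitrarily close to $2+\sqrt3$, and the additive loss and expected energy excess over $T$ rounds are $\tilde O(\sqrt T)$.**

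***Index Terms*—Age of information, competitive analysis, distributed inference, online control, online learning.**

## I. Introduction

Edge servers let a mobile keyboard consult several language models for each word, but only some of them can answer in time. Wang, Shao, and Lui [1] formulate the resulting selection problem with three metrics: click-through rate (CTR), energy, and user impatience. Their algorithm DONUT keeps impatience bounded when availability is i.i.d. over rounds. The bound depends on the smallest availability probability and is not compared with the least achievable impatience.

Mobility and server load need not be stationary. We therefore ask: *how much impatience is unavoidable for a device that can measure the present but knows nothing about the future?* Two difficulties arise.

First, availability may disappear at any time. The device must hedge among the models that are present, and the cost of a wrong choice grows quadratically with the outage that follows.

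Second, hedging means randomizing, and the cost of randomizing depends on how selections are correlated over time. The correlations that are feasible depend on the selection constraint.

We resolve both with *Filtered-Impatience Randomized Model selection* (FIRM). All results concern environments fixed in advance, with the current constraint observed before each decision. The contributions are as follows.

- *Algorithm Design:* We describe a randomized rounding scheme by a kernel that bounds its probability of missing a model. Factorizing the kernel gives both the selection rule and its competitive ratio (Section IV).
- *Arbitrary Constraints:* The optimal randomized ratio, in the worst case over the number of models, is exactly $2+\sqrt3$ (Theorem 1).
- *Selection-Number Constraint:* Under the constraint of [1], the optimal randomized ratio is at least
$$\rho_\triangle\triangleq\min_{D>1}D\left[1-\frac2\pi\int_0^\infty\ln\Big(1-\frac{\sin^2v}{Dv^2}\Big)dv\right]\approx2.795\tag{1}$$
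for every selection number $n$. It equals $\rho_\triangle+O(\sqrt{\ln n/n})$ as $n\to\infty$ (Theorem 2). We do not determine its value for a fixed $n$.
- *Learning and Energy:* The guarantee extends to a weighted difference of clicks and impatience. This holds for i.i.d. clicks with unknown means, against schedules with bounded energy bursts (Theorem 3).

## II. Related Works

### A. Impatience and Age of Information

Work [1] builds on the combination of bandit learning and age control in [2]. For i.i.d. channels with observed states, work [3] shows that a quadratic age rule is within a factor 4 of the best causal policy. For adversarial channels with unobserved states, work [4] gives ratio $O(N^2)$ for $N$ users.

The closest work is [5], which considers adversarial channels with observed states and one transmission per round. It proves ratios $2$ for $N=2$ and $8/3$ for $N=3$, and studies larger $N$ numerically. Work [6] gives a randomized algorithm for a single source with a download cost. Our upper bounds hold for every $N$ and all weights.

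### B. Online Allocation and Rounding

Quadratic objectives also arise in online load balancing [7], [8]. There, the optimal fractional ratio is 4 and the optimal ratio under independent rounding is 5 [9]. We share with this literature the use of water-filling followed by rounding. Our problem differs because ages reset upon service, and our lower bounds apply to all randomized algorithms.

Several other ingredients are classical. Random-offset rounding appears in [10], and miss-probability guarantees underlie online correlated selection [11]. Our shrinking offers adapt the triangular instances of [12]. Lemma 2 is a form of the Wiener–Hopf and Spitzer identities for random walks [13], and we prove it directly. We use confidence bounds from [14] and a multiplicative variant of the virtual queue [15], in the spirit of [16].

## III. System Model & Problem Formulation

### A. Model Selection

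There are $N$ models and rounds $t=1,\dots,T$. At the start of round $t$, the device sees a family $\mathcal F_t$ of admissible subsets and the energy costs $W_i(t)\ge0$. It then selects $S_t\in\mathcal F_t$. We assume $\emptyset\in\mathcal F_t$ and identify sets with their indicator vectors.

The *environment* $(\mathcal F_t,W(t))_t$ is arbitrary but fixed before the first round. We consider two classes.

- *Arbitrary constraints:* $\mathcal F_t$ is any family, for example the independent sets of a time-varying interference graph.
- *Selection-number constraint:* as in [1], $\mathcal F_t$ consists of all sets of at most $n$ models that can answer in time in round $t$.

In both classes, $n$ with $1\le n\le N$ bounds the size of admissible sets.

### B. User Impatience

Let $Z_i(1)=1$. Set $Z_i(t+1)=1$ if $i\in S_t$, and $Z_i(t+1)=Z_i(t)+1$ otherwise. For weights $w_i>0$ with sum $w$, define
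$$\mathrm{Imp}\triangleq\sum_t\sum_iw_iZ_i(t).$$

Cut the horizon after every round in which model $i$ is selected, and call the pieces its *gaps*. Let $O_i$ be the sum of the squared gap lengths. Equivalently, $O_i$ counts the ordered pairs of rounds that lie in a common gap. Since $Z_i$ runs through $1,\dots,G$ on a gap of length $G$,
$$2\,\mathrm{Imp}=\sum_iw_iO_i+wT.\tag{2}$$

### C. Clicks and Energy

The click vectors in $\{0,1\}^N$ are i.i.d. over rounds with unknown mean $\mu$. The device observes the entries of the selected models. Define $\mathrm{Click}\triangleq\sum_t\sum_{i\in S_t}\mu_i$. Its expectation is $nT$ times the time-averaged CTR of [1].

The energy used in round $t$ is $\eta(t)\triangleq\sum_{i\in S_t}W_i(t)$. We scale energy so that every admissible set costs at most 1.

### D. The Benchmark

A *schedule* $\pi=(S^*_t)_t$ is any admissible sequence, chosen with knowledge of the environment and $\mu$. An online algorithm is *$c$-competitive* on a class if
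$$\mathbb E[\mathrm{Imp}]\le c\,\mathrm{Imp}(\pi)$$
for all $N$, $T$, weights, environments in the class, and schedules.

Given $b\in(0,1]$ and $\sigma\in[0,T]$, a schedule is *$(b,\sigma)$-feasible* if its energy $\eta^*$ satisfies
$$\sum_{t\in I}\eta^*(t)\le b|I|+\sigma\quad\text{for every interval }I.\tag{3}$$
This describes a battery of capacity $\sigma$ that is recharged at rate $b$.

## IV. Algorithm Design

### A. Rounding and Miss Kernels

A *kernel* is an even, continuous, integrable function $K\ge0$ that is nonincreasing on $[0,\infty)$ and has $K(0)\ge1$. Write $\|K\|\triangleq\int_{\mathbb R}K$.

A *$(K,\beta)$-rounding* turns vectors $y(t)\in\operatorname{conv}\mathcal F_t$ into sets $S_t\in\mathcal F_t$ online. For every fixed input sequence, model $i$, round $t$, and interval $I$, it must satisfy
$$\beta y_i(t)\le\Pr[i\in S_t]\le y_i(t),\qquad \Pr[i\notin S_\tau\ \forall\tau\in I]\le K\Big(\sum_{\tau\in I}y_i(\tau)\Big).\tag{4}$$

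*Independent rounding* draws $S_t$ with mean $y(t)$ afresh in each round. It works under arbitrary constraints. Since $1-y\le e^{-y}$, it is a $(K_{\exp},1)$-rounding for $K_{\exp}(a)\triangleq e^{-|a|}$.

By the union bound, no scheme can improve on $K_\triangle(a)\triangleq(1-|a|)_+$. Under the selection-number constraint, *ticket rounding* comes close. Put $r=\lceil\sqrt{2n\ln n}\rceil$ and $\varepsilon=r/n$, where $n\ge2$ is large enough that $\varepsilon\le1/4$. Each model draws an independent uniform offset $\theta_i\in[0,1)$ once. With $Y_i(t)=(1-2\varepsilon)\sum_{\tau\le t}y_i(\tau)$, round $t$ proceeds as follows.

1. Model $i$ makes a request if $(Y_i(t-1),Y_i(t)]$ meets $\theta_i+\mathbb Z$.
2. If there are at most $n-r$ requests, all are granted. Otherwise none is granted.
3. A fresh random set of at most $r$ models with mean $\varepsilon y(t)$ is added.

**Lemma 1 (Ticket Rounding).** *Ticket rounding is a $(K_n,1-3\varepsilon)$-rounding, where*
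$$K_n(a)\triangleq\big(1-(1-2\varepsilon)|a|\big)_++e^{-\varepsilon|a|}/n .$$

### B. Filtered Impatience

For a kernel $K$ and $D>\|K\|$, define
$$\rho_D(K)\triangleq D+\sum_{j\ge1}\frac{K^{*j}(0)}{jD^{j-1}},\qquad\rho(K)\triangleq\inf_{D>\|K\|}\rho_D(K),\tag{5}$$
where $K^{*j}$ is the $j$-fold convolution.

**Lemma 2 (Factorization).**

*(a) For each $D>\|K\|$, there is a continuous, nonincreasing, integrable $k\ge0$ on $[0,\infty)$ with $D+k(0)=\rho_D(K)$ and*
$$k(a)=K(a)+\frac1D\int_0^\infty k(a+v)k(v)\,dv\qquad(a\ge0).\tag{6}$$

*(b) If $D>0$ and a bounded integrable $k\ge0$ satisfy (6) with "$\ge$" for all $a\ge0$, then $D+k(0)\ge\rho(K)$.*

*(c) We have $\rho(K_{\exp})=2+\sqrt3$, attained at $D=1+2/\sqrt3$. Also $\rho(K_\triangle)=\rho_\triangle$, attained at some $D_\triangle>1$, and $\rho_{D_\triangle}(K_n)\le\rho_\triangle+O(\varepsilon)$ for large $n$.*

Fix $D$ and take $k$ from part (a). The *filtered impatience* of model $i$, if it receives fractional service $v$ in round $t$, is
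$$M_{i,t}(v)\triangleq\sum_{s=1}^tk\Big(v+\sum_{\tau=s}^{t-1}y_i(\tau)\Big).\tag{7}$$
Each past round thus contributes an amount that decays with the service received since that round.

### C. Confidence Bounds and Energy Price

Suppose that $c_i(t)$ clicks and non-clicks of model $i$ have been recorded before round $t$, with average $\bar\mu_i(t)$. Set
$$\hat\mu_i(t)\triangleq\min\Big\{1,\ \bar\mu_i(t)+\sqrt{\ln(2NT)/c_i(t)}\Big\},$$
with $\hat\mu_i(t)=1$ if $c_i(t)=0$.

Put $\delta=1/(4\sqrt{(\sigma+1)T})$ and $b'=b+\sigma\delta$. For a fractional decision $x(t)$, write $\bar\eta(t)=W(t)\cdot x(t)$. The energy price starts at $\lambda(1)=1/T$ and follows
$$\lambda(t+1)=\max\big\{1/T,\ \lambda(t)\big(1+\delta(\bar\eta(t)-b')\big)\big\}.\tag{8}$$

### D. Integrated Algorithm Design

**Algorithm 1: FIRM.** The inputs are a $(K,\beta)$-rounding, $D>\|K\|$, a weight $\alpha\ge0$, and a probability $\gamma\in[0,1/2]$. In each round $t$:

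1. Observe $\mathcal F_t$ and $W(t)$, and set $u(t)=\hat\mu(t)-\lambda(t)W(t)$.
2. Choose $x(t)\in\operatorname{conv}\mathcal F_t$ to maximize
$$u(t)\cdot x+\frac{(1-\gamma)\alpha}{2D}\sum_iw_i\int_0^{x_i}M_{i,t}(v)^2\,dv.\tag{9}$$
3. Toss an independent coin. With probability $\gamma$, declare a *learning round* and set $y(t)=0$. Otherwise set $y(t)=x(t)$. Pass $y(t)$ to the rounding.
4. In a learning round, select a fresh random admissible set with mean $x(t)$ and record its feedback. Otherwise select the output of the rounding and record nothing.
5. Update the price by (8).

The *impatience-only* version uses $u\equiv0$, $\gamma=0$, and $\alpha=1$. It does not need to know $T$.

*Remark 1.* Feedback is recorded only in learning rounds. Hence $x$ and $y$ are independent of the rounding's randomness, and (4) applies conditionally on them.

*Remark 2.* The objective (9) is separable, concave, and continuously differentiable. Under the selection-number constraint, it is maximized by water-filling. For arbitrary families we make no claim about running time.

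## V. Theoretical Analysis

### A. Main Theoretical Results

**Theorem 1 (Arbitrary Constraints).**

*(a) Impatience-only FIRM with independent rounding and $D=1+2/\sqrt3$ is $(2+\sqrt3)$-competitive.*

*(b) For each $c<2+\sqrt3$, there are $N$ and $T_0$ with the following property. For every $T\ge T_0$ and every randomized online algorithm, some environment and schedule $\pi$, with unit weights, satisfy $\mathbb E[\mathrm{Imp}]>c\,\mathrm{Imp}(\pi)$.*

**Theorem 2 (Selection-Number Constraint).**

*(a) For all sufficiently large $n$, impatience-only FIRM with ticket rounding and $D=D_\triangle$ is $\big(\rho_\triangle+O(\sqrt{\ln n/n})\big)$-competitive. The implied constant is absolute.*

*(b) For every $n\ge1$ and $c<\rho_\triangle$, the conclusion of Theorem 1(b) holds with environments that have selection number $n$.*

*Proof Sketch of Theorems 1 & 2.* Expected impatience is bounded by a quadratic form with kernel $K$. Equation (6) writes this form as a form with kernel $k$ minus the integral of a square. Water-filling ensures that the square pays for the benchmark's services.

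For the lower bounds, an adversary chooses outage lengths by a Riccati recursion. If the recursion never breaks down, its limit solves (6) as an inequality. Below $\rho(K)$ this is impossible, and the breakdown yields a finite hard instance. The complete proofs are in Appendices B and C.

**Theorem 3 (Clicks, Impatience, and Energy).** *Run FIRM with a $(K,\beta)$-rounding and $\gamma\in(0,1/2]$, and let $\rho'=\frac{1+\gamma}{1-\gamma}\rho_D(K)$. For every environment to which the rounding applies and every $(b,\sigma)$-feasible schedule $\pi$,*
$$\frac{\mathbb E[\mathrm{Click}]}{\beta}-\alpha\,\mathbb E[\mathrm{Imp}]\ \ge\ \mathrm{Click}(\pi)-\alpha\rho'\,\mathrm{Imp}(\pi)-4\sqrt{\frac{nNT\ln(2NT)}{\gamma}}-4.\tag{10}$$
*Moreover, with $H=n+\alpha wk(0)^2T^2/(2D)$,*
$$\mathbb E\sum_t\eta(t)\le bT+5\sqrt{(\sigma+1)T}\,\ln(2HT/b).\tag{11}$$

The proof is in Appendix B.

### B. Relationship Between Impatience & Clicks

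Independent rounding has $\beta=1$, so clicks carry no multiplicative loss. In particular, FIRM matches, up to $\tilde O(\sqrt{nNT/\gamma})$, the clicks of every feasible schedule whose impatience is at most $1/\rho'$ times its own. Ticket rounding lowers the impatience factor toward $\rho_\triangle$, at a relative click loss of $O(\sqrt{\ln n/n})$.

*Remark 3.* For fixed $\alpha>0$, no algorithm can replace $\rho'$ in (10) by a constant below $2+\sqrt3$ under arbitrary constraints, or below $\rho_\triangle$ under the selection-number constraint. This holds even with an arbitrary $o(T)$ additive loss. It follows from the lower bounds by taking $\mu=0$ and $W=0$, since $\mathrm{Imp}(\pi)\ge NT$.

*Remark 4.* The upper bounds apply to any exogenous random environment by conditioning on its realization. No stationarity or knowledge of its law is needed.

## VI. Conclusion

We determined the optimal randomized competitive ratio for impatience under arbitrary selection constraints, and its limit under a growing selection number. Both are values of one functional of a miss kernel. The same algorithm accommodates unknown accuracies and an energy budget. For a fixed selection number, the optimal ratio lies in $[\rho_\triangle,2+\sqrt3]$, and its exact value remains open.

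## Appendix A: Proofs of Lemmas 1 and 2

### Proof of Lemma 1

The set in step 3 exists because $\varepsilon y(t)\in[0,1]^N$ has coordinate sum at most the integer $r$. Only models with $y_i(t)>0$ are selected, so the output is admissible.

Requests are independent across models and have probabilities $(1-2\varepsilon)y_i(t)$. Fix $i$. In any round, the number of other requests is independent of $\theta_i$ and has mean at most $n-2r$. By Bernstein's inequality, it reaches $n-r$ with probability at most $e^{-r^2/(2n)}\le1/n$. Therefore
$$(1-3\varepsilon)y_i(t)\le(1-2\varepsilon)(1-1/n)y_i(t)\le\Pr[i\in S_t]\le(1-\varepsilon)y_i(t).$$

Consider an interval in which $y_i$ sums to $a$. Model $i$ makes no request there with probability $(1-(1-2\varepsilon)a)_+$. The time of its first request depends only on $\theta_i$, so that request is refused with probability at most $1/n$. Independently, step 3 misses $i$ throughout the interval with probability at most $e^{-\varepsilon a}$. Thus the miss probability is at most $K_n(a)$. ∎

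### Proof of Lemma 2

*(a)* Let $\kappa=K/D$ and $\nu=1-\sqrt{1-\|\kappa\|}<1$. On $[0,\infty)$, define $f_0=0$ and
$$f_{j+1}(a)=\kappa(a)+\int_0^\infty f_j(a+v)f_j(v)\,dv.\tag{12}$$
By induction, $f_j(a)$ is nondecreasing in $j$ and nonincreasing in $a$. Integrating gives $\int f_{j+1}=\frac12\|\kappa\|+\frac12(\int f_j)^2$, so $\int f_j\le\nu$. Then $f_{j+1}(0)\le\kappa(0)+\nu f_j(0)$, so $f_j\le\kappa(0)/(1-\nu)$.

The limit $f$ is a fixed point of (12). It is continuous on $[0,\infty)$ because the autocorrelation of an $L^2$ function is continuous. Hence $k=Df$ solves (6).

Extend $f$ by zero to negative arguments and let $\check f(a)=f(-a)$. Then $\kappa=f+\check f-f*\check f$ almost everywhere. The Fourier transforms therefore satisfy
$$1-\hat\kappa=(1-\hat f)(1-\overline{\hat f}).$$
Since $|\hat f|\le\nu<1$ and $|\hat\kappa|<1$, we may take principal logarithms and expand. By uniqueness of Fourier transforms,
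$$\sum_{j\ge1}\frac{\kappa^{*j}}j=\sum_{j\ge1}\frac{f^{*j}+\check f^{*j}}j\quad\text{almost everywhere.}$$
Both series converge uniformly. The left side is continuous on $\mathbb R$. The right side is continuous on $(0,\infty)$, where $\check f^{*j}$ vanishes. For $j\ge2$ we have $f^{*j}(a)\le f(0)^ja^{j-1}$. Letting $a\downarrow0$ gives $f(0)=\sum_j\kappa^{*j}(0)/j$, which is the identity $D+k(0)=\rho_D(K)$.

*(b)* Let $s=\int_0^\infty k>0$. Integrating the inequality gives
$$s\ge\frac{\|K\|}2+\frac{s^2}{2D}\ge s\sqrt{\|K\|/D},$$
so $D\ge\|K\|$. For any $D'>D$, the inequality also holds with $D'$ in place of $D$. By induction, $k/D'$ dominates all iterates (12) for $D'$. Hence $D'+k(0)\ge\rho_{D'}(K)\ge\rho(K)$. Now let $D'\downarrow D$.

*(c)* For $K_{\exp}$, the iteration preserves multiples of $e^{-a}$. Thus $k=ce^{-a}$, where $c$ is the smaller root of $c=1+c^2/(2D)$. Then
$$D+c=2+\frac{3(c-1)}2+\frac1{2(c-1)}\ge2+\sqrt3,$$
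with equality at $c=1+1/\sqrt3$ and $D=1+2/\sqrt3$.

For $K_\triangle$, Fourier inversion gives
$$I_j\triangleq K_\triangle^{*j}(0)=\frac2\pi\int_0^\infty\Big(\frac{\sin v}v\Big)^{2j}dv.$$
Summing (5) yields the expression in (1). The function $\rho_D(K_\triangle)$ is convex in $D$ and tends to infinity. Since $I_2=2/3$, $I_3=11/20$, and $I_4=151/315$, its derivative as $D\downarrow1$ is at most $1-\frac12I_2-\frac23I_3-\frac34I_4<0$. The minimum is therefore attained at some $D_\triangle>1$. Numerically, $D_\triangle\approx1.26$.

Finally, $0\le K_n-K_\triangle\le3\varepsilon$ and $\|K_n\|=\frac1{1-2\varepsilon}+\frac2{n\varepsilon}=1+O(\varepsilon)$. Replacing one convolution factor at a time gives
$$K_n^{*j}(0)-K_\triangle^{*j}(0)\le3\varepsilon j\|K_n\|^{j-1}.$$
For large $n$, it follows that $\rho_{D_\triangle}(K_n)\le\rho_\triangle+3\varepsilon/(1-\|K_n\|/D_\triangle)$. ∎

## Appendix B: Proofs of the Upper Bounds

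### Step 1: An inequality for one model

Drop the index $i$. Put $\xi_t=\sum_{\tau<t}y(\tau)$ and
$$m_t=M_t(y(t))=\sum_{s\le t}k(\xi_{t+1}-\xi_s),\qquad A=\sum_{s,t=1}^TK(\xi_t-\xi_s).$$
We claim that every service sequence $e\in\{0,1\}^T$, with squared-gap sum $O(e)$, satisfies
$$A\le\rho_D(K)\,O(e)+\frac1D\sum_tm_t^2\,\big(e(t)-y(t)\big).\tag{13}$$

Let $g(v)=\sum_sk(v-\xi_s)\mathbf 1\{v>\xi_s\}$. Expanding the square and using (6),
$$\frac1D\int g^2=\sum_{s,t}k(|\xi_t-\xi_s|)-A.$$
On $(\xi_t,\xi_{t+1}]$ we have $g\ge m_t$, so $\int g^2\ge\sum_ty(t)m_t^2$.

To bound the double sum, group the ordered pairs by the gap of $e$ that contains the later round. Consider a gap $\{\tau+1,\dots,\tau+G\}$, and set $m_0=0$. Pairs inside the gap contribute at most $k(0)G^2$. Since $k$ is nonincreasing, pairs whose earlier round is at most $\tau$ contribute at most
$$2Gm_\tau\le DG^2+m_\tau^2/D.$$
Either $\tau=0$ or $e(\tau)=1$. Summing over the gaps proves (13).

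### Step 2: Summing over models

Let $x^*(t)$ be the indicator of $S_t^*$. Let $\zeta_t=0$ in learning rounds and $\zeta_t=1$ otherwise. Apply (13) with $e_i(t)=\zeta_tx_i^*(t)$, so that $e(t)-y(t)=\zeta_t(x^*(t)-x(t))$.

When $\zeta_t=1$, first-order optimality in (9) gives
$$u(t)\cdot(x^*(t)-x(t))\le-\frac{(1-\gamma)\alpha}{2D}\sum_iw_im_{i,t}^2\,(x_i^*(t)-x_i(t)).$$
Combining this with (13),
$$\sum_t\zeta_t\,u(t)\cdot(x^*(t)-x(t))\le\frac{(1-\gamma)\alpha}2\sum_iw_i\big[\rho_D(K)O(e_i)-A_i\big].\tag{14}$$

We take expectations using three facts.

- The coin $\zeta_t$ is independent of $(u(t),x(t))$ and has mean $1-\gamma$.
- Rounds $s<t$ share a gap of model $i$ exactly when $i$ is not selected in $s,\dots,t-1$. By (4) and Remark 1, $\mathbb E[O_i]\le\mathbb E[A_i]$. Selections in learning rounds only decrease $O_i$.
- Let $G_1,G_2,\dots$ be the gap lengths of model $i$ under $\pi$. Gaps $j$ and $l$ are merged in $e_i$ with probability $\gamma^{|j-l|}$. Hence
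$$\mathbb E[O(e_i)]=\sum_{j,l}G_jG_l\gamma^{|j-l|}\le\frac{1+\gamma}{1-\gamma}O_i(\pi).$$

Using (2) and $\rho'\ge1$, inequality (14) becomes
$$\mathbb E\sum_tu(t)\cdot(x^*(t)-x(t))\le\alpha\big(\rho'\,\mathrm{Imp}(\pi)-\mathbb E[\mathrm{Imp}]\big).\tag{15}$$
With $u\equiv0$, $\gamma=0$, and $\alpha=1$, Lemmas 1 and 2(c) give Theorems 1(a) and 2(a). ∎

For Theorem 3, it remains to bound from below the two parts of
$$u\cdot(x^*-x)=\hat\mu\cdot(x^*-x)+\lambda(\bar\eta-\eta^*).$$

### Step 3: Learning

Write $\ell=\ln(2NT)$ and $r_i(t)=\min\{1,2\sqrt{\ell/c_i(t)}\}$, with $r_i(t)=1$ if $c_i(t)=0$. The recorded samples of each model are i.i.d. By Hoeffding's inequality and a union bound over models and sample counts,
$$\mu\le\hat\mu(t)\le\mu+r(t)\quad\text{for all }t,$$
except with probability $1/(2NT)$. On the exceptional event, $|(\hat\mu-\mu)\cdot(x^*-x)|\le2n$ in each round, which costs at most 1 in expectation.

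Summing $r_i(t)$ over the rounds in which model $i$ is recorded gives at most $4\sqrt{\ell c_i(T+1)}$. Given the past, it is recorded in round $t$ with probability $\gamma x_i(t)$. By the Cauchy–Schwarz and Jensen inequalities,
$$\gamma\,\mathbb E\sum_tr(t)\cdot x(t)\le4\sqrt{\ell N\cdot\gamma nT}.$$
Also $\mathbb E\sum_t\mu\cdot x(t)\le\mathbb E[\mathrm{Click}]/\beta$ by (4). Therefore
$$\mathbb E\sum_t\hat\mu(t)\cdot(x^*(t)-x(t))\ge\mathrm{Click}(\pi)-\frac{\mathbb E[\mathrm{Click}]}\beta-4\sqrt{\frac{\ell nNT}\gamma}-1.\tag{16}$$

### Step 4: Energy

Note that $\delta\le1/4$ and $b'\le5/4$. Update (8) implies
$$\lambda(t+1)-\lambda(t)\le\delta\lambda(t)(\bar\eta(t)-b')+\delta b'/T.$$
Since $\lambda(T+1)\ge\lambda(1)$, summing gives $\sum_t\lambda(t)(\bar\eta(t)-b')\ge-5/4$.

For each level $v\ge0$, apply (3) to the maximal intervals of $\{t:\lambda(t)>v\}$, and integrate over $v$. This gives
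$$\sum_t\lambda(t)(\eta^*(t)-b)\le\sigma\Big(\lambda(1)+\sum_{t<T}(\lambda(t+1)-\lambda(t))_+\Big)\le1+\sigma\delta\sum_t\lambda(t).$$
Since $b'=b+\sigma\delta$, we obtain $\sum_t\lambda(t)(\bar\eta(t)-\eta^*(t))\ge-3$. Together with (15) and (16), this proves (10).

Comparing $x(t)$ with $0$ in (9) shows that $\lambda(t)\bar\eta(t)\le H$. The price increases only when $\bar\eta(t)>b$, and then by a factor of at most 2. Hence $\lambda(t)\le2H/b$ throughout. Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$ in (8),
$$\ln(2HT/b)\ge\delta\sum_t(\bar\eta(t)-b')-2\delta^2T.$$
Thus $\sum_t\bar\eta(t)\le bT+(\sigma+2)\delta T+\ln(2HT/b)/\delta$. Since $\mathbb E[\eta(t)]\le\mathbb E[\bar\eta(t)]$ by (4), this proves (11). ∎

## Appendix C: Proofs of the Lower Bounds

Take $K=K_{\exp}$ for Theorem 1(b) and $K=K_\triangle$ for Theorem 2(b). Fix $0<c<C<\rho(K)$.

### Step 1: A recursion that must break down

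Set $P_0=0$ on $[0,\infty)^2$. Given $P_r$, define
$$k_r(a)=K(a)+P_r(a,0),\qquad D_r=C-k_r(0).$$
As long as $D_r>0$, continue with
$$P_{r+1}(a,a')=\int_0^\infty e^{-v}\Big[P_r(a+v,a'+v)+\frac{k_r(a+v)k_r(a'+v)}{D_r}\Big]dv.\tag{17}$$
By induction, $P_r$ is symmetric, continuous, nonnegative, nonincreasing in each argument, and nondecreasing in $r$.

Suppose that $D_r>0$ for all $r$. Then $P_r<C$. Moreover $C>P_{r+1}(0,0)\ge D_r^{-1}\int_0^\infty e^{-v}K(v)^2dv$, so $D_r$ decreases to some $D>0$. By monotone convergence, the limits $P$ and $k$ satisfy (17) without subscripts, and $D+k(0)=C$.

Iterate this identity and discard the nonnegative remainder. The densities of sums of $1,2,\dots$ independent unit exponentials add up to 1, so
$$k(a)-K(a)=P(a,0)\ge\frac1D\int_0^\infty k(a+v)k(v)\,dv.$$
The function $k$ is bounded and integrable: it vanishes beyond 1 for $K_\triangle$, and it is a multiple of $e^{-a}$ for $K_{\exp}$. Lemma 2(b) gives $C\ge\rho(K)$, a contradiction. Let $J-1$ be the first index with $D_{J-1}\le0$.

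### Step 2: Outage lengths

Let $\Lambda_1,\Lambda_2,\dots$ be independent unit exponentials. For $j\le l$, write $\Lambda_{jl}=\Lambda_{lj}=\Lambda_j+\dots+\Lambda_{l-1}$. Define $d_1=1$ and
$$d_j=\frac1{D_{J-j}}\sum_{i<j}d_i\,k_{J-j}(\Lambda_{ij})\qquad(2\le j\le J).$$
Each $d_j$ is a bounded, continuous, nonnegative function of $\Lambda_1,\dots,\Lambda_{j-1}$. Put
$$V_j=\sum_{i,l\le j}d_id_l\big[K(\Lambda_{il})+P_{J-j}(\Lambda_{ij},\Lambda_{lj})\big]-C\sum_{i\le j}d_i^2 .$$

For $j\ge2$, let $R=\sum_{i<j}d_ik_{J-j}(\Lambda_{ij})$. The terms of $V_j$ containing $d_j$ sum to
$$2d_jR-D_{J-j}d_j^2=R^2/D_{J-j}.$$
By (17), averaging $V_j$ over $\Lambda_{j-1}$ therefore gives $V_{j-1}$. Hence $\mathbb E[V_J]=V_1=-D_{J-1}\ge0$. Since $P_0=0$ and $C>c$,
$$\mathbb E\sum_{j,l\le J}d_jd_lK(\Lambda_{jl})>c\,\mathbb E\sum_{j\le J}d_j^2.\tag{18}$$

Now replace $\Lambda_j$ by $-\ln(1-h_j/q)$, where the $h_j$ are independent and uniform on $\{1,\dots,q\}$. Set $K(\infty)=0$, and set $d_j=0$ if one of its arguments is infinite. These variables converge in law to unit exponentials as $q\to\infty$. By boundedness and continuity, we can fix $q$ so that (18) still holds.

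### Step 3: A random environment

The environment consists of independent blocks. Within a block, every model passes through $J$ stages and acquires a *record* $(h_1,\dots,h_J)$. A *cohort* at stage $j$ is the set of models with a given record $(h_1,\dots,h_{j-1})$. Initially all models form one cohort.

At stage $j$, a cohort first suffers an outage and then receives $q$ *offers*. Offer $h$ is open to the set $U$ of members that have not yet left. Write $p=q-h+1$. After the offer, a random $1/p$ fraction of $U$ leaves, and these models get $h_j=h$. The offers are implemented as follows.

- *Selection-number constraint.* Take $N=nq^J$, so that $|U|=p\,nq^{J-j}$. The offer lasts $q^{J-j}$ rounds, during which exactly $U$ is available. A uniformly random subset of $nq^{J-j}$ members then leaves.
- *Arbitrary constraints.* The models are all vectors with one coordinate in $\{1,\dots,q-h+1\}$ for each pair $(j,h)$. Thus $N=(q!)^J$. The offer lasts one round. Coordinate $(j,h)$ splits $U$ into $p$ parts, and the admissible sets are the subsets of a single part. A uniformly random part then leaves. The parts have equal size because membership in $U$ depends only on earlier coordinates.

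In both cases, the schedule $\pi$ selects exactly the leaving models during the offer.

To keep offers apart, divide time into frames of $F$ rounds. Each frame reserves separate rounds for every possible offer, with each cohort's offers in order. It also reserves one private round for every model. Hence $F$ depends only on $N$, $q$, and $J$. In unused rounds, only $\emptyset$ is admissible.

Let $L$ be a large integer. The outage of a stage-$j$ cohort lasts $\lceil Ld_j\rceil$ frames, with $d_j$ evaluated at its record. Its offers take place in the next frame, and its subcohorts start their next stage in the frame after that. After stage $J$, a model is available in its private round of each later frame, and $\pi$ selects it there. A block lasts $J(\lceil Ld_{\max}\rceil+1)+1$ frames, where $d_{\max}$ bounds all $d_j$.

All random draws can be made before round 1. Offers occur at deterministic times, and a draw affects only rounds after its offer. Thus, given everything up to the algorithm's last action in an offer, each member of $U$ leaves with probability $1/p$.

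### Step 4: What any algorithm misses

Follow a uniformly random model $\omega$, independent of the game. By the last observation, the entries of its record are independent and uniform on $\{1,\dots,q\}$. We claim that, for $j<l$,
$$\Pr[\omega\text{ is not selected between its outages }j\text{ and }l\mid\text{record}]\ge K(\Lambda_{jl}).\tag{19}$$

*Selection-number constraint.* The record of $\omega$ before an offer says exactly that $\omega\in U$. The size of $U$ is deterministic, and the algorithm selects at most $|U|/p$ of its members. Given this partial record, $\omega$ is therefore selected with probability at most $1/p$. The remaining leave decisions have fixed conditional probabilities, so the bound also holds given the full record. In a stage with record entry $h_j$, these bounds sum to
$$\sum_{h\le h_j}\frac1{q-h+1}\le-\ln(1-h_j/q)=\Lambda_j.$$
A union bound gives (19) for $K_\triangle$.

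*Arbitrary constraints.* Condition on the game up to the algorithm's action in an offer to $\omega$, and on the earlier coordinates of $\omega$. Its current coordinate and the leaving part are then independent and uniform on $p$ values. So $\omega$ is missed with conditional probability at least $1-1/p$, whether it leaves or stays. By the chain rule, these factors multiply given the record. Their product over a stage is
$$\prod_{h\le h_j}\Big(1-\frac1{q-h+1}\Big)=1-\frac{h_j}q=e^{-\Lambda_j}.$$
This gives (19) for $K_{\exp}$.

### Step 5: Comparing costs

Count only the pairs of rounds that lie in outages of $\omega$ within one block. By (19), each block contributes at least
$$(FL)^2\,\mathbb E\sum_{j,l}d_jd_lK(\Lambda_{jl})$$
to the algorithm's $\mathbb E[O_\omega]$, whatever happened in earlier blocks.

Under $\pi$, the gap ending at stage $j$ has length at most $F(Ld_j+3)$. Each of the other $O(L)$ gaps in the block has length at most $2F$. So each block contributes at most
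$$(FL)^2\,\mathbb E\sum_jd_j^2+O(L)$$
to $\mathbb E[O_\omega(\pi)]$. The linear term in (2) is also $O(L)$ per model and block.

By (18), for large $L$ every complete block adds at least a fixed positive amount to $\mathbb E[\mathrm{Imp}-c\,\mathrm{Imp}(\pi)]$. A final incomplete block subtracts at most a constant. The expectation is therefore positive for all $T\ge T_0$, where $T_0$ does not depend on the algorithm. Some fixed realization of the environment then satisfies $\mathbb E[\mathrm{Imp}]>c\,\mathrm{Imp}(\pi)$. With Lemma 2(c), this proves Theorems 1(b) and 2(b). ∎
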